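\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\nF}[1]{\|#1\|_F}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Xh}{\widehat{\bm X}}
\newcommand{\Xt}{\widetilde{\bm X}}
\newcommand{\Lt}{\widetilde{\bm L}}
\newcommand{\Pt}{\widetilde{\Psi}}
\newcommand{\Ph}{\widehat{\Psi}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\atoms}{atoms}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Convergence Proof for Greedy Matrix Recovery with Subspace Prior Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
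\maketitle

\begin{abstract}
A low-rank matrix can be recovered from few linear measurements by greedy
iterations, and prior knowledge of its column and row spaces can be built in
through weights. Fazael Ardakani, Daei and Haddadi proposed such an algorithm and
stated that it converges when the rank restricted isometry constant satisfies
$\delta_{4r}<0.4782$. We give a short, self-contained proof of their error
recursion with the same threshold, rate and noise terms. The analysis of the
selection step reduces to one identity and one use of the Eckart--Young theorem.
This replaces a comparison of supports that is valid for vectors but fails for
matrices. One further line raises the threshold to $1/2$. We also correct two
slips in the printed statement and show that both corrections are needed.
\end{abstract}

\section{Introduction}
In collaborative filtering, seismic imaging and related fields, one seeks a nearly
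low-rank matrix $\bm X\in\mathbb R^{n\times n}$ from measurements
$\bm y=\cA\bm X\in\mathbb R^p$, and estimates of its column and row spaces are
often at hand. Fazael Ardakani, Daei and Haddadi \cite{FDH} encode these estimates
in symmetric matrices $\bm Q_u,\bm Q_v$, whose eigenvalues are weights in $(0,1]$.
They set
\begin{equation*}
\cB\bm Z:=\cA(\bm Q_u^{-1}\bm Z\bm Q_v^{-1})
\end{equation*}
and search greedily for a low-rank solution of $\bm y=\cB\bm Z$. Their two
algorithms, RMSPI and GRMSPI, differ only in the weights. Their main theorem
\cite[Theorem 1]{FDH} asserts linear convergence, up to noise, when
$\delta_{4r}(\cB)<0.4782$.

The difficulty is to show that the leading singular spaces of a perturbed low-rank
matrix capture most of that matrix. For sparse vectors, one compares the missed
coordinates with the wrongly selected ones. For matrices, a selected direction is
usually partly right and partly wrong. We avoid this comparison. Instead, we
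multiply the unselected rows and columns of the low-rank matrix by $1/\sqrt2$.
The rank does not change, and the Eckart--Young theorem then gives exactly the
required bound.

\subsection{Contributions}
\begin{enumerate}
\item \textit{A sharp selection bound from one identity.}
Lemma~\ref{lem} is the only lemma of the paper. It needs no singular value gap and
no commuting projections.
\item \textit{A short convergence proof.}
Theorem~\ref{thm} recovers the error recursion of \cite{FDH} with all of its
constants. Beyond basic linear algebra, only the Eckart--Young theorem is used. A
second use of the lemma gives convergence for $\delta_{4r}(\cB)<1/2$.
\item \textit{A precise statement.}
In passing from the recursion to the printed theorem, \cite{FDH} drops the weights
from the error and omits the sum of the noise over the iterations. Each omission
makes the bound false, so we restore both.
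\end{enumerate}

\subsection{Related Works and Key Differences}
Needell and Tropp in \cite{NT} introduce CoSaMP for sparse vectors. Foucart and
Rauhut in \cite[Theorem 6.27]{FR} prove its convergence for $\delta_{4s}<0.4782$.
Song et al.\ in \cite{SXL} reach $0.5$, and Zhao and Luo in \cite{ZL} reach
$0.5102$. These proofs split index sets into common and exclusive parts and do not
cover matrices. We take from them the division into selection, least squares and
pruning. Our inequalities \eqref{ls} and \eqref{prune} for the last two stages are
the standard ones of \cite{FR}.

The proof in \cite[Appendix C]{FDH} runs parallel to that of \cite{FR}. It removes
the intersection of the selected span and the span of the error, and then treats
the error as orthogonal to the rest of the selected span. This fails for matrices:
the two spans can meet only in zero while the error is arbitrarily close to the
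selected span. Lemma~\ref{lem} replaces this whole part of the argument. The
quadratic inequality that \cite{FDH,ZL} factor or solve is replaced by a Lipschitz
estimate.

Lee and Bresler in \cite{LB} introduce ADMiRA, the first matrix form of CoSaMP.
They point out that the relevant projections do not commute, and they assume
$\delta_{4r}\le0.04$. Kyrillidis and Cevher in \cite{KC} treat a variant with a
different selection rule under $\delta_{3r}<0.2267$.

Finally, the closest result to Lemma~\ref{lem} that we know is due to Luo et al.\
\cite[Theorem 2]{LHZ}. They also use the Eckart--Young theorem, and they bound the
error of a one-sided projection by twice a truncated norm of the perturbation. The
rate of \cite{FDH} calls for a two-sided projection and the constant $\sqrt2$,
which the rescaling provides.

\subsection{Outline and Notations}
Section~\ref{sec:alg} recalls the algorithm and Section~\ref{sec:main} states the
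results. The two appendices contain the entire proof. The examples of
Section~\ref{sec:ex} concern only the formulation of the theorem and are not used
in the proof.

We write $\langle\cdot,\cdot\rangle$ and $\nF{\cdot}$ for the Frobenius inner
product and norm, $\|\cdot\|_{2\to2}$ for the spectral norm, $\cB^*$ for the
adjoint, $\cI$ for the identity operator, and $\Delta$ for the symmetric
difference of sets. The singular value decomposition (SVD) of $\bm Y$ truncated to
$s$ terms is $\bm Y_s$, and $\bm Y_s^+:=\bm Y-\bm Y_s$. The Eckart--Young theorem
\cite{EY} states, for matrices of any shape, that
$\nF{\bm Y-\bm Z}\ge\nF{\bm Y_s^+}$ whenever $\rank\bm Z\le s$.

\section{Algorithm Formulation}\label{sec:alg}
\begin{defn}\label{def:atoms}
An \emph{atom} is a matrix $\bm u\bm v^{\rm T}$ with unit vectors $\bm u,\bm v$,
taken up to sign. Given an SVD $\bm Y=\sum_i\sigma_i\bm u_i\bm v_i^{\rm T}$ with
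$\sigma_1\ge\dots\ge\sigma_n$, put\footnote{Ties may be broken arbitrarily. Atoms
with $\sigma_i=0$ may also be left out of $\atoms_s$. In that case $\bm T=\bm0$ in
Appendix~\ref{app:lem}, and the inequality taken there from the Eckart--Young
theorem is trivial.}
\begin{align*}
\atoms(\bm Y)&:=\{\bm u_i\bm v_i^{\rm T}:\sigma_i>0\},\\
\atoms_s(\bm Y)&:=\{\bm u_i\bm v_i^{\rm T}:i\le\min(s,n)\}.
\end{align*}
For a finite set $\Psi$ of atoms, let $\bm U$ and $\bm V$ be orthonormal bases of
the spaces spanned by its left and right vectors. Then $\spn(\Psi)$ is the space
of all matrices $\bm U\bm C\bm V^{\rm T}$, and
$\cP_\Psi\bm Y:=\bm U\bm U^{\rm T}\bm Y\bm V\bm V^{\rm T}$ is the orthogonal
projection onto it.
\end{defn}

This is the space over which \cite[Appendix A]{FDH} solves the least squares
problem. It is larger than the set of linear combinations of the atoms used in
\cite{LB}; see Example~\ref{ex:span}. The members of $\spn(\Psi)$ have rank at
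most $|\Psi|$, their truncated SVDs stay in $\spn(\Psi)$, and $\cP_\Psi$ does not
increase rank.

Algorithm~\ref{alg} is the iteration of \cite{FDH}, with its two maximizations over
sets of atoms written as SVDs. There $\Xh^0=\bm0$; we allow any start of rank at
most $r$.

\begin{algorithm}[t]
\caption{RMSPI and GRMSPI \cite{FDH}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\cB$, $\bm y$, $r$, $\Xh^0$
\STATE $\Ph\gets\atoms(\Xh^0)$
\FOR{$k=0,1,2,\dots$}
\STATE $\Psi'\gets\atoms_{2r}\big(\cB^*(\bm y-\cB\Xh^k)\big)$
\STATE $\Pt\gets\Psi'\cup\Ph$
\STATE $\Xt\gets\arg\min\{\|\bm y-\cB\bm Z\|_2:\bm Z\in\spn(\Pt)\}$
\STATE $\Ph\gets\atoms_r(\Xt)$, \quad $\Xh^{k+1}\gets\cP_{\Ph}\Xt$
\ENDFOR
\ENSURE $\Xh^k_{\rm rec}=\bm Q_u^{-1}\Xh^k\bm Q_v^{-1}$
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}
\begin{defn}
The rank restricted isometry constant $\delta_s(\cB)$ is the least $\delta\ge0$
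such that
\begin{equation*}
\big|\,\|\cB\bm Z\|_2^2-\nF{\bm Z}^2\big|\le\delta\nF{\bm Z}^2
\quad\text{whenever }\rank\bm Z\le s.
\end{equation*}
\end{defn}

The selection step is governed by the following fact, which does not involve the
measurements.

\begin{lem}\label{lem}
Let $\bm E,\bm G\in\mathbb R^{n\times n}$ with $\rank\bm E\le s$. Put
$\Phi=\atoms(\bm E)$ and $\Psi=\atoms_s(\bm G)$. Then
\begin{equation*}
\nF{\bm E-\cP_\Psi\bm E}\le\sqrt2\,\nF{\cP_{\Phi\Delta\Psi}(\bm G-\bm E)}.
\end{equation*}
\end{lem}
The proof is in Appendix~\ref{app:lem}. Equality holds for $s=1$,
$\bm G=\diag(1,1)$ and $\bm E=\diag(0,2)$ when the first coordinate is selected.

\begin{thm}\label{thm}
Let $\bm y=\cB\bm L+\bm e$, where $\rank\bm L\le r$ and $\bm e$ is arbitrary.
Suppose that
\begin{equation}\label{hyp}
\delta:=\delta_{4r}(\cB)<\sqrt{\frac{\sqrt{11/3}-1}{4}}\approx0.4782.
\end{equation}
Then $\rho:=\sqrt{2\delta^2(1+3\delta^2)/(1-\delta^2)}<1$, and for all $k\ge0$,
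\begin{equation}\label{rec}
\nF{\bm L-\Xh^{k+1}}\le\rho\,\nF{\bm L-\Xh^k}+\varepsilon_k,
\end{equation}
where
\begin{align*}
\varepsilon_k:={}&\sqrt{\frac{2(1+3\delta^2)}{1-\delta^2}}\,
\nF{\cP_{\Phi\Delta\Psi'}\cB^*\bm e}\\
&+\frac{2}{1-\delta}\,\nF{\cP_{\Pt}\cB^*\bm e}.
\end{align*}
Here $\Phi=\atoms(\bm L-\Xh^k)$, and $\Psi',\Pt$ are the sets of iteration $k$.
Consequently,
\begin{equation}\label{iter}
\nF{\bm L-\Xh^k}\le\rho^k\nF{\bm L-\Xh^0}+\sum_{j<k}\rho^{k-1-j}\varepsilon_j.
\end{equation}
\end{thm}
The proof is in Appendix~\ref{app:thm}.

\begin{rem}\label{rem:printed}
For $\bm L=(\bm Q_u\bm X\bm Q_v)_r$, inequality \eqref{rec} is the one with which
the proof in \cite{FDH} ends, apart from a misprint there of $\cB$ for $\cB^*$.
The theorem printed in \cite{FDH} abbreviates its consequence \eqref{iter} to
\begin{equation}\label{printed}
\nF{\bm X_r-\Xh^k_{\rm rec}}\le\rho^k\nF{\bm X_r-\Xh^0_{\rm rec}}+\varepsilon,
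\end{equation}
where $\varepsilon$ is a single term $\varepsilon_j$ formed with
$\bm e=\cB\bm X_r^+$. Taken literally, \eqref{printed} is false
(Examples~\ref{ex:weights} and~\ref{ex:sum}). To obtain the correct bound in the
original variables, take $\bm L=\bm Q_u\bm X_r\bm Q_v$ and $\bm e=\cA\bm X_r^+$.
Since the weights are at most $1$, \eqref{iter} gives
\begin{align*}
\nF{\bm X_r-\Xh^k_{\rm rec}}\le{}&\kappa\rho^k\nF{\bm X_r-\Xh^0_{\rm rec}}\\
&+\kappa\sum_{j<k}\rho^{k-1-j}\varepsilon_j,
\end{align*}
with $\kappa=\|\bm Q_u^{-1}\|_{2\to2}\|\bm Q_v^{-1}\|_{2\to2}$. In particular,
$\Xh^k_{\rm rec}\to\bm X$ at rate $\rho$ whenever $\rank\bm X\le r$.
\end{rem}

\begin{rem}\label{rem:half}
The bounds \eqref{rec} and \eqref{iter} remain true with $1+2\delta^2$ in place of
$1+3\delta^2$ and $\sqrt3/(1-\delta)$ in place of $2/(1-\delta)$. The rate is then
below $1$ for all $\delta<1/2$. This matches the rate of \cite{SXL} for vectors,
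and it is proved at the end of Appendix~\ref{app:thm}.
\end{rem}

\section{Examples}\label{sec:ex}
The algorithm and the constant $\delta$ depend on $\cB$ only through $\cB^*\cB$,
and every positive definite operator has this form. We therefore specify
$\cB^*\cB$. Ties are broken in favor of the atoms $\bm\psi_j$, which have a single
$1$ in position $(j,j)$, with smaller $j$ first.

\begin{exm}[The weights cannot be dropped]\label{ex:weights}
Take $r=1$, $\cB^*\cB=\cI$, $\bm Q_u=\bm Q_v=\diag(\frac14,1)$,
$\bm X=\diag(1,\frac14)$ and $\Xh^0=\bm0$. Then $\delta=\rho=0$ and
$\bm Q_u\bm X\bm Q_v=\diag(\frac1{16},\frac14)$, so
$\Xh^k_{\rm rec}=\diag(0,\frac14)$ for all $k\ge1$. The left side of
\eqref{printed} exceeds $1$, and the right side is at most $(\sqrt2+2)/4<1$.
\end{exm}

\begin{exm}[The sum cannot be dropped]\label{ex:sum}
Take $r=1$, unit weights and $\Xh^0=\bm0$. Let
$\bm\Pi=\bm\psi_1+\dots+\bm\psi_4$, $\bm R=0.1(\bm I-\bm\Pi)$ and
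$\bm X=\bm\psi_1+\bm R$, with $n$ so large that $\nF{\bm R}\ge100$. For
$\alpha=0.135$ and $\beta=0.47$, set
\begin{align*}
\cB^*\cB\bm Y={}&\bm Y+\alpha\big(\langle\bm Y,\bm\Pi\rangle\bm\Pi
-4\langle\bm Y,\bm\psi_1\rangle\bm\psi_1\big)\\
&-\beta\big(\langle\bm Y,\bm R\rangle\bm\psi_1
+\langle\bm Y,\bm\psi_1\rangle\bm R\big)/\nF{\bm R}^2.
\end{align*}
The two rank-two terms have norms $\sqrt{12}\,\alpha$ and $\beta/\nF{\bm R}$, so
$\delta<0.473$. Suppose that $\Xh^k=z\bm\psi_j$ with $j\in\{2,3,4\}$ and
$0\le z\le\alpha$, as holds for $k=0$. Then, for some $0<c<1$,
\begin{equation*}
\cB^*(\bm y-\cB\Xh^k)=\alpha(1-z)\bm\Pi-0.01\bm\psi_1-z\bm\psi_j+c\bm R.
\end{equation*}
As $\alpha(1-z)>0.11$, the set $\Pt$ consists of $m\in\{2,3\}$ of the atoms
$\bm\psi_2,\bm\psi_3,\bm\psi_4$. By the normal equations, $\Xt$ is their sum times
$\alpha/(1+m\alpha)$. Thus $\Xh^{k+1}$ has the same form, and the left side of
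\eqref{printed} is always at least $1$. However,
$\cB^*\bm e=\bm R-\beta\bm\psi_1$, so the two norms in $\varepsilon_k$ are at most
$\beta$ and $0$. Hence $\varepsilon_k\le2.1\beta<0.99$ for every $k$, and
\eqref{printed} fails for large $k$ with any $\rho<1$.
\end{exm}

\begin{exm}[The least squares space matters]\label{ex:span}
Inequality \eqref{rec} can fail if step 5 uses only linear combinations of the
atoms. Take $n=5$, $r=2$, $\bm e=\bm0$, a large $t$, and
\begin{equation*}
\bm L=\bm0_2\oplus\tfrac12\begin{bmatrix}1&1\\1&1\end{bmatrix}\oplus[2],
\qquad\Xh^0=(-t\bm I_2)\oplus\bm0_3.
\end{equation*}
Put $\bm E=\bm L-\Xh^0$ and $\bm G=t\bm I_2\oplus\bm I_3$, so that
$\nF{\bm G-\bm E}=\sqrt2$. Let $\cB^*\cB=\cI+\delta\mathcal R$, where
$\delta=\sqrt2/\nF{\bm E}$ and $\mathcal R$ is a reflection taking $\delta\bm E$ to
$\bm G-\bm E$. Then $\cB^*\cB\bm E=\bm G$ and
$\Pt=\{\bm\psi_1,\dots,\bm\psi_4\}$. In this variant $\Xh^1$ is a combination of
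these four atoms, so $\nF{\bm L-\Xh^1}\ge3/\sqrt2>2$. But $\rho\nF{\bm E}\to2$ as
$t\to\infty$.
\end{exm}

\appendices
\section{Proof of Lemma \ref{lem}}\label{app:lem}
\begin{proof}
We may assume $s\le n$. Extend the left vectors of $\Psi$ to an orthonormal basis,
first of the left space of $\Phi\cup\Psi$ and then of $\mathbb R^n$. Do the same
on the right. In these bases,
\begin{equation*}
\bm G=\begin{bmatrix}\bm\Sigma&\bm0\\\bm0&\bm T\end{bmatrix},\qquad
\bm E=\begin{bmatrix}\bm A&\bm B\\\bm C&\bm D\end{bmatrix},
\end{equation*}
where $\bm\Sigma$ is an $s\times s$ diagonal matrix whose diagonal entries are at
least $\|\bm T\|_{2\to2}$. The quantity to be bounded is
\begin{equation*}
\ell^2:=\nF{\bm E-\cP_\Psi\bm E}^2=\nF{\bm B}^2+\nF{\bm C}^2+\nF{\bm D}^2.
\end{equation*}
Rescaling rows and columns preserves rank, so
\begin{equation*}
\bm E':=\begin{bmatrix}\bm A&\bm B/\sqrt2\\\bm C/\sqrt2&\bm D/2\end{bmatrix}
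\end{equation*}
has rank at most $s$. By the Eckart--Young theorem,
$\nF{\bm G-\bm E'}\ge\nF{\bm T}$. Expanding block by block gives the identity
\begin{align*}
\nF{\bm G-\bm E}^2-\tfrac12\ell^2
={}&\big(\nF{\bm G-\bm E'}^2-\nF{\bm T}^2\big)\\
&+\nF{\bm T-\bm D/2}^2.
\end{align*}
Both terms on the right are nonnegative, so $\ell\le\sqrt2\,\nF{\bm G-\bm E}$.

To insert $\cP_{\Phi\Delta\Psi}$, apply this bound to the submatrices that this
projection keeps. It deletes two kinds of rows and columns. Those outside the
spaces of $\Phi\cup\Psi$ vanish in $\bm E$, and deleting them does not increase
$\|\bm T\|_{2\to2}$. Those of an atom in $\Phi\cap\Psi$ form a $1\times1$ direct
summand of both matrices, and deleting them lowers both $s$ and $\rank\bm E$ by
one. Thus the submatrices satisfy the same assumptions, with the same $\ell$.
\end{proof}

\section{Proof of Theorem \ref{thm}}\label{app:thm}
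\begin{proof}
If $\Omega$ is a set of at most $4r$ atoms, the self-adjoint operator
$\cP_\Omega(\cB^*\cB-\cI)\cP_\Omega$ has norm at most $\delta$, by the definition of
$\delta$. Since $\bm y=\cB\bm L+\bm e$, it follows that for $\Psi\subseteq\Omega$
and $\bm L-\bm Y\in\spn(\Omega)$,
\begin{multline}\label{rip}
\big\|\cP_\Psi\big(\cB^*(\bm y-\cB\bm Y)-(\bm L-\bm Y)\big)\big\|_F\\
\le\delta\nF{\bm L-\bm Y}+\nF{\cP_\Psi\cB^*\bm e}.
\end{multline}
Fix $k$, and put $\bm E=\bm L-\Xh^k$, $\Lt=\cP_{\Pt}\bm L$,
\begin{align*}
a&=\nF{\Lt-\Xt},&\eta_1&=\nF{\cP_{\Phi\Delta\Psi'}\cB^*\bm e},\\
b&=\nF{\bm L-\Lt},&\eta_2&=\nF{\cP_{\Pt}\cB^*\bm e}.
\end{align*}

\emph{Selection.} The matrix $\Xh^k+\cP_{\Psi'}\bm E$ lies in $\spn(\Pt)$. Hence
Lemma~\ref{lem}, followed by \eqref{rip} with $\bm Y=\Xh^k$ and
$\Omega=\Phi\cup\Psi'$, gives
\begin{equation}\label{sel}
b\le\nF{\bm E-\cP_{\Psi'}\bm E}\le\sqrt2\,(\delta\nF{\bm E}+\eta_1).
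\end{equation}

\emph{Least squares.} The normal equations say that
$\cP_{\Pt}\cB^*(\bm y-\cB\Xt)=\bm0$. Hence \eqref{rip} with $\bm Y=\Xt$,
$\Psi=\Pt$ and $\Omega=\Pt\cup\atoms(\bm L)$ reads
\begin{equation}\label{ls}
a\le\delta\sqrt{a^2+b^2}+\eta_2.
\end{equation}
The map $t\mapsto\delta\sqrt{t^2+b^2}$ is $\delta$-Lipschitz and fixes
$a_0=\delta b/\sqrt{1-\delta^2}$. So $a-a_0\le\delta|a-a_0|+\eta_2$, and therefore
$a\le a_0+\eta_2/(1-\delta)$.

\emph{Pruning.} Since $\rank\Lt\le r$, the Eckart--Young theorem gives
$\nF{\Xt-\Xh^{k+1}}\le a$, so $\nF{\Lt-\Xh^{k+1}}\le2a$. As
$\Xh^{k+1}\in\spn(\Pt)$,
\begin{equation}\label{prune}
\nF{\bm L-\Xh^{k+1}}\le\sqrt{b^2+4a^2}.
\end{equation}

By the triangle inequality in $\mathbb R^2$, the right side is at most
\begin{equation*}
\sqrt{b^2+4a_0^2}+\frac{2\eta_2}{1-\delta}
=\sqrt{\frac{1+3\delta^2}{1-\delta^2}}\;b+\frac{2\eta_2}{1-\delta}.
\end{equation*}
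Inserting \eqref{sel} proves \eqref{rec}, and \eqref{iter} follows by induction.
So far only $\delta<1$ was used. Finally, $\rho<1$ means $6\delta^4+3\delta^2<1$,
which is \eqref{hyp}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:half}]
Apply Lemma~\ref{lem} to $\Lt$ and $\Xt$ with $s=r$. With $\Ph=\atoms_r(\Xt)$, it
gives
\begin{align*}
\nF{\Lt-\Xh^{k+1}}^2&=\nF{\Lt-\cP_{\Ph}\Lt}^2+\nF{\cP_{\Ph}(\Lt-\Xt)}^2\\
&\le2a^2+a^2.
\end{align*}
So $4a^2$ becomes $3a^2$ in \eqref{prune}, and the rest of the proof is unchanged.
The new rate is below $1$ exactly when $4\delta^4+3\delta^2<1$, that is, when
$\delta<1/2$.
\end{proof}

\end{document}
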